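# Linear Convergence of Bridge Node ADMM: A Symmetric Matrix Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the Alternating Direction Method of Multipliers (ADMM) with bridge nodes converges linearly, which is the main theorem in Khanna and Murthy's work on decentralized sparse Bayesian learning. One iteration acts on the error as a symmetric matrix followed by a reflection, so the proof reduces to two eigenvalue bounds. The theorem cannot be proved exactly as printed, because its rate constant is false already on a tree with 15 nodes. One singular value in that constant must be replaced by a measure of network connectivity. We prove the corrected theorem under the original hypotheses, for every penalty parameter, with better constants. The same argument gives the exact worst-case contraction factor of one iteration on every network.

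## I. Introduction

We study how quickly a network reaches the minimizer of a strongly convex cost when its nodes communicate only through designated *bridge nodes* [2]. Khanna and Murthy [1] use ADMM in this form for the M-step of their joint-sparse recovery algorithm CB-DSBL. Their main result, [1, Theorem 1], asserts Q-linear convergence of the bridge variables and multipliers at an explicit rate, and R-linear convergence of the local estimates. Their choice of the penalty parameter is derived from that rate.

The difficulty is that the matrix multiplying the local estimates in the constraints usually lacks full row rank. A node sees only the sum of its multipliers, so part of the dual error can be removed only by averaging at the bridge nodes. We show that the two effects are described by two positive semidefinite matrices, and that it is enough to bound their sum.

### A. Related Work

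The proof in [1] follows Shi et al. [4], who extended the method of Deng and Yin [3] to networks. It first derives a descent inequality for the error. It then bounds the primal and dual errors separately by the terms of that inequality, using free parameters that must be balanced. Makhdoumi and Ozdaglar [5] obtain a better dependence on the condition number by an argument of the same family. Ma, Nikolakopoulos and Giannakis [6] treat hypergraphs, which include the bridge node scheme. The connectivity constant $s^2$ used below is their hypergraph Laplacian eigenvalue, and the treatment of non-unique multipliers follows [4].

A second approach passes to Douglas–Rachford splitting on the dual problem. Giselsson and Boyd [7] obtain tight rates in this way under a full row rank assumption, with quadratic costs as the worst cases. Ma, Li and Giannakis [8] give a bound for weighted hypergraphs that is attained on a certain class of problems. Erseghe [9] studies the associated reflected operators under matrix-valued curvature bounds.

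The closest work is that of Iutzeler, Bianchi, Ciblat and Hachem [10]. For quadratic costs, the recursion (14) below is theirs up to a change of variable. They also observe, in the proof of their Lemma 6, that its norm is that of a symmetric matrix and is at most one. They then analyze the eigenspaces of the nonsymmetric iteration matrix and treat general costs by perturbation. This gives an asymptotic rate under assumptions weaker than ours.

We instead bound the symmetric factor strictly, on the subspace containing the error. We also replace the Hessian at the optimum by an averaged Hessian, a classical device in the analysis of gradient descent [11]. The recursion is then exact for every admissible cost, and no perturbation argument is needed. Table I compares the approaches.

**Table I. Proofs of linear convergence for decentralized ADMM**

| Reference | Main ingredients | Conclusion |
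|---|---|---|
| [1], [4]–[6] | Descent inequality, error bounds, balancing of free parameters | Global upper bound |
| [8] | Conjugate duality, Douglas–Rachford splitting | Bound attained on a class of problems |
| [10] | Eigenspaces of a nonsymmetric matrix, perturbation | Asymptotic rate |
| This paper | Two eigenvalue bounds for a symmetric matrix | Global bound and exact one-step factor |

### B. Contributions

1. We prove the corrected form of [1, Theorem 1], with improved constants. The whole proof is Appendix A. It uses no descent inequality, free parameters, dual problem or earlier convergence theorem.
2. We find the best possible one-step contraction factor for every network and penalty parameter. We also give a short derivation of the parameter rule in [1, Theorem 2].
3. We show by an explicit example that the correction is necessary.

Section II sets up the model and Section III recalls the claim of [1]. Section IV states the convergence results, Section V gives the counterexample, and Section VI concludes. Proofs are in the Appendix.

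*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\mathcal R(A)$ is the range of $A$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Theorem and appendix labels of [1] refer to its arXiv text.

## II. Bridge Node Consensus Model

There are $L\ge2$ nodes, and node $j$ holds $x_j\in\mathbb R^n$. Each bridge node $b\in\mathcal B$ also holds $z_b\in\mathbb R^n$ and serves a nonempty set $\mathcal N_b$ of nodes. The constraints $x_j=z_b$ for $j\in\mathcal N_b$ are assumed to force all the $x_j$ to agree. The stacked vectors $x$ and $z$ are called $\gamma_{\mathcal J}$ and $\gamma_{\mathcal B}$ in [1]. The problem is

$$\min_{x,z}\ f(x)\quad\text{subject to}\quad E_1x+E_2z=0,\tag{1}$$

where block $(j,b)$ of $E_1x+E_2z$ is $x_j-z_b$. The cost $f$ is $m_f$-strongly convex with an $M_f$-Lipschitz gradient, where $0<m_f\le M_f$. In CB-DSBL, $f(x)=\sum_j\|x_j-a_j\|^2$.

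Both $E_1$ and $E_2$ have full column rank. The extreme eigenvalues $\sigma_{\min}^2$ and $\sigma_{\max}^2$ of $E_1^TE_1$ are the least and greatest numbers of bridge nodes serving a node.

For $\rho>0$, let $L_\rho(x,z,\lambda)=f(x)+\lambda^T(E_1x+E_2z)+\frac\rho2\|E_1x+E_2z\|^2$. The ADMM iterations are

$$\begin{aligned}
x^{r+1}&=\arg\min_x L_\rho(x,z^r,\lambda^r),\\
z^{r+1}&=\arg\min_z L_\rho(x^{r+1},z,\lambda^r),\\
\lambda^{r+1}&=\lambda^r+\rho(E_1x^{r+1}+E_2z^{r+1}).
\end{aligned}\tag{2}$$

The optimality condition for $z^{r+1}$ reads $E_2^T\lambda^{r+1}=0$. We allow any $z^0$ and any $\lambda^0$ with $E_2^T\lambda^0=0$. This covers both the choice $\lambda^0=0$ in [1] and the warm starts of CB-DSBL.

Problem (1) has a unique solution $(x^*,z^*)$. Its multipliers are the solutions $\lambda^*$ of

$$\nabla f(x^*)+E_1^T\lambda^*=0,\qquad E_2^T\lambda^*=0.\tag{3}$$

They form a coset of $\mathcal W^\perp$, where $\mathcal W=\mathcal R(E_1)+\mathcal R(E_2)$. We let $\lambda^*$ be the only one in $\lambda^0+\mathcal W$. If the multiplier is unique, as [1] supposes, there is no choice to make. As in [1], put

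$$u=(E_2z,\lambda),\qquad \|u\|_G^2=\rho\|E_2z\|^2+\rho^{-1}\|\lambda\|^2 .$$

Let $P$ be the orthogonal projector onto $\mathcal R(E_2)$, which averages over the constraints of each bridge node, and let $Q=I-P$. Let $s$ be the smallest nonzero singular value of $QE_1$. Since $Q\mathcal W=\mathcal R(QE_1)$, the number $s$ is the largest constant such that

$$\|E_1^Tq\|\ge s\|q\|\qquad\text{for all }q\in Q\mathcal W.\tag{4}$$

## III. The Published Convergence Bound

The inequalities that [1, Appendices C and D] set out to prove are

$$\|u^{r+1}-u^*\|_G^2\le\frac{1}{1+\delta}\|u^r-u^*\|_G^2,\tag{5}$$

$$\|x^{r+1}-x^*\|^2\le\frac1{2m_f}\|u^r-u^*\|_G^2,\tag{6}$$

with $\delta=\delta(\sigma_{\min})$, where

$$\delta(t)=\max_{\mu,\nu>1}\ \min\left\{\frac{2m_f}{\dfrac{\nu M_f^2}{\rho(\nu-1)t^2}+\mu\rho\sigma_{\max}^2},\ \ \frac{t^2}{\nu\sigma_{\max}^2},\ \ \frac{\mu-1}{\mu}\right\}.\tag{7}$$

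The printed theorem needs two corrections. The first is typographical: its statement omits the squares in (5) and (6).

The second is substantive. Appendix D of [1] applies $\|E_1^Tq\|\ge\sigma_{\min}\|q\|$ to the dual error $q=\lambda^{r+1}-\lambda^*$. Full column rank gives such a bound for $E_1$, but not for $E_1^T$. The dual error lies in $Q\mathcal W$, where the best valid constant is $s$. The corrected theorem therefore consists of (5) and (6) with $\delta=\delta(s)$. Section V shows that both corrections are needed.

## IV. Convergence Analysis

### A. Convergence of the ADMM Iterations

**Theorem 1.** *Let $\rho>0$ and*

$$\eta=\min\left\{\frac{m_f}{\rho\sigma_{\max}^2},\ \frac{\rho s^2}{M_f+2\rho\sigma_{\max}^2}\right\}.\tag{8}$$

*The iterates (2) have the following properties.*

1. *The sequence $u^r$ converges Q-linearly: for all $r\ge0$,*
$$\|u^{r+1}-u^*\|_G\le\frac1{1+\eta}\|u^r-u^*\|_G.\tag{9}$$
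2. *The sequence $x^r$ converges R-linearly: for all $r\ge0$,*
$$\|x^{r+1}-x^*\|^2\le\frac1{4m_f}\|u^r-u^*\|_G^2.\tag{10}$$
3. *For $0<t\le s$ we have $\delta(t)\le2\eta$. Hence (5) and (6) hold with $\delta=\delta(t)$, and in particular with $\delta=\delta(s)$.*

*Proof:* The argument is given in Appendix A. ∎

Part 3 recovers the original constant $\delta(\sigma_{\min})$ whenever $s\ge\sigma_{\min}$, that is, whenever the singular value bound used in [1] is valid on $Q\mathcal W$. This happens, for example, if every bridge node serves every node. In that case $E_1^TQE_1=|\mathcal B|\,(I_L-\mathbf 1\mathbf 1^T/L)\otimes I_n$, so $s=\sigma_{\min}$.

### B. The Exact Contraction Factor

For a symmetric positive definite matrix $H$, define

$$K_H=\rho E_1(H+\rho E_1^TE_1)^{-1}E_1^T,\qquad S_H=(K_H+P-I)\big|_{\mathcal W}.\tag{11}$$

The ranges of $K_H$ and $P$ lie in $\mathcal W$, so $S_H$ is a symmetric operator on $\mathcal W$. The proof of Theorem 1 bounds its norm. Keeping the norm itself gives a sharp result.

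**Theorem 2.** *Fix the network, $m_f$, $M_f$ and $\rho$. The smallest $\theta$ such that $\|u^{r+1}-u^*\|_G\le\theta\|u^r-u^*\|_G$ for all admissible costs, initial points and $r\ge0$ is*

$$\theta=\max\{\|S_{m_fI}\|,\ \|S_{M_fI}\|\}.\tag{12}$$

*Equality is attained by a separable quadratic cost with $\lambda^0=0$.*

*Proof:* The argument is given in Appendix B. ∎

Thus (5) holds over the whole class of costs if and only if $(1+\delta)\theta^2\le1$. This accounts for every network and parameter choice for which the published constant is valid. The factor $\theta$ concerns a single step in the $G$-norm; the asymptotic rate studied in [10] can be smaller.

### C. Choice of the Penalty Parameter $\rho$

Write $\kappa_f=M_f/m_f$ and $\kappa_t=\sigma_{\max}^2/t^2$ for $0<t\le\sigma_{\max}$.

**Theorem 3.**

1. *The constant $\eta$ is maximized at $\rho=m_f\tau/\sigma_{\max}^2$, where $\tau=\kappa_s+\sqrt{\kappa_s^2+\kappa_s\kappa_f}$. Its maximum is $1/\tau$.*
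2. *Let $\Delta=\sqrt{(\kappa_t-1)^2+4\kappa_t\kappa_f^2}$. The maximum of $\delta(t)$ over $\rho$ is $2/(\kappa_t+1+\Delta)$, and it is attained only at*
$$\rho=\frac{M_f}{t\,\sigma_{\max}}\left[\frac{\Delta+(\kappa_t-1)}{\Delta-(\kappa_t-1)}\right]^{1/2}.$$

*Proof:* The argument is given in Appendix C. ∎

Part 2 with $t=\sigma_{\min}$ is [1, Theorem 2], which is correct as a statement about the expression (7). For a fixed network and large $\kappa_f$, the optimized $\delta(s)$ has order $1/\kappa_f$, while the optimized $\eta$ has order $1/\sqrt{\kappa_f}$. The short proof therefore also yields the square root dependence known from [5] and [6].

## V. A Counterexample to the Published Constant

Take $n=1$. The network consists of a node $0$ and two disjoint groups $\mathcal J_+$ and $\mathcal J_-$ of $k$ nodes each. Each group contains one bridge node $b_\pm$, which is joined to the rest of its group and to node $0$. A bridge node serves itself and its neighbors, so $\mathcal N_{b_\pm}=\mathcal J_\pm\cup\{0\}$.

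In this tree every node has a bridge node and adjacent nodes share one, as [1] requires. For every $k$ we have $\sigma_{\min}^2=1$ and $\sigma_{\max}^2=2$.

Use the CB-DSBL cost $f(x)=\sum_j(x_j-a_j)^2$, with $a_0=2$ and $a_j=2\pm1$ on $\mathcal J_\pm$. Start from $z^0=0$ and $\lambda^0=0$, and take $\rho=2$, the value recommended in [1].

**Proposition 1.** *In this example the multiplier is unique, and there is a $C>0$ such that*

$$\|u^r-u^*\|_G\ge C\left(\frac k{k+1}\right)^r\qquad\text{for all }r\ge0.$$

*Proof:* The argument is given in Appendix D. ∎

Here $m_f=M_f=2$, and taking $\mu=\nu=3/2$ in (7) gives $\delta(\sigma_{\min})\ge1/3$. The published constant would therefore make the squared error $O((3/4)^r)$. This is false for $k=7$, since $(7/8)^2>3/4$. Letting $k$ grow shows that no positive $\delta$ depending only on $m_f,M_f,\rho,\sigma_{\min},\sigma_{\max}$ can satisfy (5).

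The squares are needed even when $s=\sigma_{\min}$. Take a single bridge node, $m_f=M_f=2$ and $\rho=6$. Then $K_{2I}=\frac34I$, so $\theta=3/4$. The choice $\mu=8/5$, $\nu=8/3$ gives $1/(1+\delta)\le8/11<\theta$, so (5) fails without squares. For (6), multiply $f$ and $\rho$ by $c$, with $\lambda^0=0$. The iterates $x^r$ do not change, but the unsquared right side is multiplied by $c^{-1/2}$, which tends to zero as $c\to\infty$.

## VI. Conclusions

Linear convergence of bridge node ADMM follows from upper and lower bounds on the symmetric matrix $K_H+P$. This proves the main theorem of [1] in its corrected form, improves its constants, and identifies the best one-step factor. The qualitative conclusion of [1] stands. Its rate, however, depends on how well the bridge nodes connect the network, which cannot be read from the number of bridge nodes per node.

## Appendix

### A. Proof of Theorem 1

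*Step 1: One iteration is a symmetric matrix followed by a reflection.* Put

$$w^r=-\sqrt\rho\,E_2(z^r-z^*)-(\lambda^r-\lambda^*)/\sqrt\rho,\qquad e=x^{r+1}-x^*,\qquad y=\sqrt\rho\,E_1e.$$

By (2) and the choice of $\lambda^*$, we have $w^r\in\mathcal W$. Since $E_2^T(\lambda^r-\lambda^*)=0$, the two terms of $w^r$ are $Pw^r$ and $Qw^r$. Hence $\|w^r\|=\|u^r-u^*\|_G$.

There is a symmetric $H$ with $m_fI\preceq H\preceq M_fI$ and $\nabla f(x^{r+1})-\nabla f(x^*)=He$. For $f\in C^2$, take the average of the Hessian over the segment from $x^*$ to $x^{r+1}$. For general $f$, do this for mollifications of $f$, which have the same constants, and take a limit point of the resulting matrices.

Subtracting (3) from the optimality condition for $x^{r+1}$, and using $E_1x^*+E_2z^*=0$, gives

$$(H+\rho E_1^TE_1)\,e=\sqrt\rho\,E_1^Tw^r.\tag{13}$$

Thus $y=K_Hw^r$. The other two updates are $E_2z^{r+1}=-PE_1x^{r+1}$ and $\lambda^{r+1}=\lambda^r+\rho QE_1x^{r+1}$. They give $Pw^{r+1}=Py$ and $Qw^{r+1}=Qw^r-Qy$, so

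$$w^{r+1}=(P-Q)(K_H-Q)\,w^r.\tag{14}$$

The reflection $P-Q$ is orthogonal and $K_H-Q=K_H+P-I$. Therefore $\|w^{r+1}\|=\|S_Hw^r\|$.

*Step 2: The eigenvalues of $S_H$ have modulus at most $1/(1+\eta)$.* We use the fact that inversion reverses the order of positive definite matrices.

By (8), $H\succeq m_fI\succeq\eta\rho E_1^TE_1$. Since $E_1(E_1^TE_1)^{-1}E_1^T$ is an orthogonal projector,

$$K_H-Q\preceq K_H\preceq\frac1{1+\eta}E_1(E_1^TE_1)^{-1}E_1^T\preceq\frac1{1+\eta}I.$$

For the lower bound, let $v\in\mathcal W$. From $H+\rho E_1^TE_1\preceq(M_f+\rho\sigma_{\max}^2)I$ we get $\|E_1^Tv\|^2\le(M_f/\rho+\sigma_{\max}^2)\,v^TK_Hv$. Apply (4) to $Qv=v-Pv$, and then the Cauchy–Schwarz inequality:

$$s^2\|Qv\|^2\le\big(\|E_1^Tv\|+\sigma_{\max}\|Pv\|\big)^2\le\big(M_f/\rho+2\sigma_{\max}^2\big)\,v^T(K_H+P)v.$$

By (8), this gives $\|Qv\|^2\le\eta^{-1}v^T(K_H+P)v$. Adding $\|Pv\|^2\le v^T(K_H+P)v$ yields $v^T(K_H+P)v\ge\frac\eta{1+\eta}\|v\|^2$. Hence $S_H\succeq-\frac1{1+\eta}I$.

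As $S_H$ is symmetric, $\|S_H\|\le1/(1+\eta)$. This proves part 1.

*Step 3: Parts 2 and 3.* The inner product of (13) with $e$ gives part 2:

$$m_f\|e\|^2\le e^THe=y^Tw^r-\|y\|^2\le\tfrac14\|w^r\|^2 .$$

For part 3, fix $\mu,\nu>1$ and let $d$ be the minimum in (7). Its first two entries, together with $m_f\le M_f$, give

$$d\le\frac{2m_f}{\rho\sigma_{\max}^2},\qquad \frac{d\,M_f}{2\rho t^2}\le1-\frac1\nu,\qquad \frac{d\,\sigma_{\max}^2}{t^2}\le\frac1\nu .$$

Adding the last two gives $d\le2\rho t^2/(M_f+2\rho\sigma_{\max}^2)$. So $\delta(t)\le2\eta$ for $t\le s$, and $(1+\eta)^2>1+\delta(t)$. Now (9) and (10) imply (5) and (6). ∎

### B. Proof of Theorem 2

From $m_fI\preceq H\preceq M_fI$ we obtain $S_{M_fI}\preceq S_H\preceq S_{m_fI}$. Thus $\|S_H\|$ is at most the number $\theta$ in (12), and (14) gives the contraction.

For equality, choose $c\in\{m_f,M_f\}$ and a nonzero $v\in\mathcal W$ with $\|S_{cI}v\|=\theta\|v\|$. Take

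$$f(x)=\tfrac c2\|x\|^2-\sqrt\rho\,(Qv)^TE_1x,\qquad\lambda^0=0,$$

and choose $z^0$ with $-\sqrt\rho\,E_2z^0=Pv$. By (3), $x^*=0$, $z^*=0$ and $\lambda^*=\sqrt\rho\,Qv\in\mathcal W$. Hence $w^0=v$, and (14) with $H=cI$ gives $\|w^1\|=\theta\|w^0\|$. ∎

### C. Proof of Theorem 3

The first entry in (8) decreases with $\rho$ and the second increases, so $\eta$ is largest where they agree. With $\tau=\rho\sigma_{\max}^2/m_f$, they agree when $\tau^2=\kappa_s(\kappa_f+2\tau)$, and their common value is $1/\tau$. This proves part 1.

For part 2, let $\tau>0$. The last two entries in (7) can both be at least $1/\tau$ only if $\tau>\kappa_t$. They then are so exactly when $\nu\le\tau/\kappa_t$ and $\mu\ge\tau/(\tau-1)$. The first entry is largest at these endpoints. Hence $\delta(t)\ge1/\tau$ if and only if $\tau>\kappa_t$ and

$$\frac{M_f^2}{\rho t^2(\tau-\kappa_t)}+\frac{\rho\sigma_{\max}^2}{\tau-1}\le2m_f.$$

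The left side has the unique minimizer $\rho=\frac{M_f}{t\sigma_{\max}}\sqrt{\frac{\tau-1}{\tau-\kappa_t}}$. There the inequality becomes $(\tau-1)(\tau-\kappa_t)\ge\kappa_t\kappa_f^2$. The least $\tau>\kappa_t$ satisfying it is $(\kappa_t+1+\Delta)/2$. For this $\tau$ equality holds, so only the minimizing $\rho$ qualifies. Substitution gives the stated formulas. ∎

### D. Proof of Proposition 1

Define two vectors indexed by the constraints. The vector $\ell$ equals $\pm1$ at $(0,b_\pm)$. The vector $h$ equals $\pm1$ at $(j,b_\pm)$ for $j\in\mathcal J_\pm$. All their other entries are zero.

Every coordinate of $x^*$ equals $2$. The first equation in (3) forces $\lambda^*_{(j,b_\pm)}=\pm2$ for $j\in\mathcal J_\pm$. The second then forces $\lambda^*_{(0,b_\pm)}=\mp2k$. So $\lambda^*=2(h-k\ell)$ is unique.

Here $H=2I$ at every step. With $K=K_{2I}$,

$$E_1^T\ell=0,\qquad K\ell=0,\qquad Kh=\tfrac12h,\qquad P\ell=\frac{\ell+h}{k+1}.$$

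The matrix in (14) equals $R=I-K+P(2K-I)$. Therefore

$$R^T\ell=(I-K)\ell+(2K-I)P\ell=\frac k{k+1}\,\ell,$$

and $\ell^Tw^r=\big(\frac k{k+1}\big)^r\ell^Tw^0$. Since $\ell^TE_2z^*=-\ell^TE_1x^*=0$, we have $\ell^Tw^0=\ell^T\lambda^*/\sqrt2=-2\sqrt2\,k$. As $\|\ell\|=\sqrt2$, the Cauchy–Schwarz inequality gives the claim with $C=2k$. ∎
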